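# A short proof of the asymptotic representation of the presmoothed Nelson-Aalen and Kaplan-Meier estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao, López-de-Ullibarri, Janssen and Veraverbeke showed that the presmoothed Nelson-Aalen estimator at a fixed time is an average of independent variables plus a remainder $o_P(n^{-1/2})$. An elementary proof of this theorem is given. The presmoothed estimator is compared directly with the classical one, and the symmetry of the kernel makes their difference negligible. The proof needs a bounded, symmetric, compactly supported kernel density and bandwidths with $nb^4\to0$ and $nb/\log n\to\infty$. The original positivity condition on the density of the observations is kept, while the differentiability conditions are reduced to Lipschitz conditions. With two derivatives and no censoring near the origin, short proofs are also obtained for the second order variance formula of the linear term and for the relative rate $n^{-2/5}$ of the plug-in bandwidth, with pilot bandwidths of orders $n^{-1/5}$ and $n^{-1/3}$.

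*Abbreviated title:* A short proof for presmoothed estimators.

*Key words and phrases:* Censored data, iid representation, kernel smoothing, plug-in bandwidth, summation by parts.

## 1 Presmoothing in the random censorship model

Consider iid positive lifetimes $Y_1,\dots,Y_n$ with continuous distribution function $F$, and iid positive censoring times $C_1,\dots,C_n$, continuously distributed and independent of the lifetimes. The data are $T_i=Y_i\wedge C_i$ and $\delta_i=1(Y_i\le C_i)$. Write $H$ for the distribution function of $T_1$, $H_n$ for its empirical version, and
$$S=1-H,\qquad S_n(s)=1-H_n(s-),\qquad p(s)=P(\delta_1=1\mid T_1=s).$$
As long as $S(t)>0$, the cumulative hazard of the lifetimes is
$$\Lambda_F(t)=-\log(1-F(t))=\int_0^t\frac{p}{S}\,dH .$$

For a kernel $K$ and a nonrandom bandwidth $b=b_n$, put $K_b(x)=K(x/b)/b$ and
$$\hat h(s)=\frac1n\sum_{j=1}^nK_b(s-T_j),\qquad \hat\psi(s)=\frac1n\sum_{j=1}^nK_b(s-T_j)\delta_j,\qquad \hat p=\hat\psi/\hat h .$$
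We set $\hat p=1$ where $\hat h=0$; this never happens at a sample point if $K(0)>0$. The Nelson-Aalen estimator and its presmoothed version are
$$\Lambda_n^{NA}(t)=\frac1n\sum_{T_i\le t}\frac{\delta_i}{S_n(T_i)},\qquad \Lambda_n^{P}(t)=\frac1n\sum_{T_i\le t}\frac{\hat p(T_i)}{S_n(T_i)},$$
and the presmoothed Kaplan-Meier estimator is defined by
$$1-F_n^P(t)=\prod_{T_i\le t}\Big(1-\frac{\hat p(T_i)}{nS_n(T_i)}\Big).$$

Dikta (1998) used a parametric fit of $p$ in this way. The kernel version was studied by Cao, López-de-Ullibarri, Janssen and Veraverbeke (2005), referred to below as CLJV and quoted with the numbering of their manuscript of February 2003. Their main result, Theorem 3, is an iid representation of $\Lambda_n^P(t)$. Its proof linearizes $\hat p$ and the empirical cumulative hazard of the $T_i$ separately, and then has to control the product of the two errors. It relies on the strong representation of Lo and Singh (1986), the uniform rates of Mack and Silverman (1982), and the Hájek projection of a $U$-statistic whose kernel changes with $n$.

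Here $\hat p(T_i)$ is compared with $\delta_i$ instead of $p(T_i)$. For any symmetric array $k_{ij}$, exchanging $i$ and $j$ gives
$$\sum_{i,j}k_{ij}u_i(d_j-d_i)=\sum_{i,j}k_{ij}(u_i-u_j)d_j=\frac12\sum_{i,j}k_{ij}(u_i-u_j)(d_j-d_i).\tag{1}$$
The difference $\Lambda_n^P(t)-\Lambda_n^{NA}(t)$ is a sum of the first kind, with $d_i=\delta_i$ and with $k_{ij}$ and $u_i$ depending only on the observed times. This has three advantages:

(i) Given the observed times, the second form in (1) bounds the variance and the third bounds the mean. No product of errors arises, so no $U$-statistic is needed.

(ii) The ratio $\hat p$ is never linearized, and not even its consistency is used.

(iii) Lipschitz conditions replace the differentiability conditions of CLJV, and bandwidths of order $n^{-\beta}$ are allowed for $1/4<\beta<1$ instead of $1/4<\beta<1/2$.

**Remark 1** Identity (1) is the usual summation by parts for the Dirichlet form of a reversible Markov chain (see Levin, Peres and Wilmer (2009), Chapter 13). That normalized kernel weights define such a chain is also well known (see e.g. Coifman and Lafon (2006)). Other borrowed devices are the martingale treatment of $\Lambda_n^{NA}$ (Aalen (1978)), the variance calculation for smoothed distribution functions (Azzalini (1981)), and integration by parts in functionals of estimated derivatives (see e.g. Hall and Marron (1987)). The contribution of this paper is their use to shorten the proofs of CLJV.

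**Remark 2** Almost sure representations of presmoothed estimators, which are not considered here, were obtained by Jácome and Cao (2007) and, under truncation, by Jácome and Iglesias-Pérez (2008). Wang and Ng (2008) studied related estimators for missing censoring indicators. Close in spirit to Lemma 8 below is the work of Delyon and Portier (2016) on sample averages weighted by the inverse of a kernel density estimator. They also separate the noise from the design, but they expand the random denominator and use degenerate $U$-statistics.

Section 2 states the representations and the moments of their linear term. Section 3 states the rate of the plug-in bandwidth. All proofs are in Section 4, where the main theorem takes two short lemmas and three steps.

## 2 Asymptotic representations

Fix numbers $0\le\varepsilon<t_0<t_1$ with $H(t_1)<1$. The conditions are as follows.

On the kernel:

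(K) $K$ is a bounded symmetric probability density that vanishes outside $[-L,L]$.

On the function $p$:

(P) $p$ is Lipschitz on $[0,t_1]$ and equals $1$ on $[0,\varepsilon)$.

On the distribution of the observed times:

(H) $H$ has a bounded density $h$ on $[0,t_1]$, and $h$ is positive and Lipschitz on $[\varepsilon/2,t_0]$.

On the bandwidth:

(B) $nb^4\to0$ and $nb/\log n\to\infty$.

For the moment expansions and the plug-in bandwidth only:

(R) $\varepsilon>0$, and $p$ and $h$ are twice continuously differentiable on $[0,t_1]$.

All of these follow from the conditions of CLJV. They take a twice differentiable kernel, $\varepsilon>0$, five derivatives of $p$ on $[0,\infty)$ and of $H$ on $[0,t_0]$, $H(t_0)<1$, $h>0$ on $[\varepsilon/2,t_0]$, and $b\sim c_0n^{-\beta}$ with $1/4<\beta<1/2$. The number $t_1$ only leaves room for the kernel window at $t_0$, which their Taylor expansions also need. It exists because five derivatives of $H$ at $t_0$ make $h''$ continuous near $t_0$. If those derivatives are read as one-sided, take $t_1$ to be their $t_0$; the results then apply at every earlier time.

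### 2.1 Presmoothed Nelson-Aalen estimator

Fix $0<t\le t_0$. As in CLJV, define
$$g_1(x)=p(t)\frac{1(x\le t)-H(t)}{S(t)},\qquad g_2(x)=\int_0^t\frac{1(x\le s)-H(s)}{S(s)}\,p'(s)\,ds,$$
$$g_3(x,d)=\int_0^t\frac{K_b(s-x)(d-p(s))}{S(s)}\,ds,\qquad \gamma(t)=\int_0^t\frac{p}{S^2}\,dH,$$
and let
$$L_n(t)=\frac1n\sum_{i=1}^n\big(g_1(T_i)-g_2(T_i)+g_3(T_i,\delta_i)\big).$$
The following result contains their Theorem 3.

**Theorem 3** *Under (K), (P), (H) and (B),*
$$\Lambda_n^P(t)-\Lambda_F(t)=L_n(t)+o_P(n^{-1/2}),$$
*and $n^{1/2}(\Lambda_n^P(t)-\Lambda_F(t))$ converges in distribution to $N(0,\gamma(t))$.*

The effect of presmoothing appears in the second order moments of $L_n(t)$, found in Lemma 4 and Theorem 5 of CLJV. To state them, put
$$\mathbb K(v)=\int_{-L}^vK(y)\,dy,\qquad d_K=\int v^2K(v)\,dv,\qquad e_K=\int vK(v)\mathbb K(v)\,dv,$$
$$q=\frac{p(1-p)h}{S^2},\qquad \alpha(t)=\frac12\int_0^t\frac{p''h+2p'h'}{S}\,ds .$$

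**Theorem 4** *Under (K), (P), (H) and (R), as $b\to0$,*
$$E L_n(t)=d_K\alpha(t)b^2+o(b^2),\qquad \operatorname{Var}L_n(t)=n^{-1}\big[\gamma(t)-2e_Kq(t)b+O(b^2)\big].$$

### 2.2 Presmoothed Kaplan-Meier estimator

Together with Theorem 4, the next result gives Theorem 6 of CLJV.

**Theorem 5** *Under (K), (P), (H) and (B), for $0<t\le t_0$,*
$$F_n^P(t)-F(t)=(1-F(t))L_n(t)+o_P(n^{-1/2}).$$

## 3 Plug-in bandwidth selection

Let $w$ be a weight function satisfying:

(W) $w\ge0$ vanishes outside $(\varepsilon/2,t_0)$ and is continuously differentiable on $[\varepsilon/2,t_0]$.

Suppose that $Q=\int qw$ and $A=\int\alpha^2w$ are positive. Integrating the leading terms of Theorem 4 against $w$ gives an asymptotic mean integrated squared error that depends on $b$ through $d_K^2Ab^4-2e_KQb/n$. Its minimizer, and the estimator of it proposed by CLJV, are
$$b_{OPT}=\Big(\frac{e_KQ}{2d_K^2nA}\Big)^{1/3},\qquad \hat b=\Big(\frac{e_K\hat Q}{2d_K^2n\hat A}\Big)^{1/3}.$$
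Here, with $\tilde z_n=(1-H_n+1/n)^{-1}$,
$$\hat A=\int\hat\alpha^2w,\qquad \hat\alpha(t)=\frac12\int_0^t\tilde z_n\,(\hat p''\hat h+2\hat p'\hat h')\,ds,\qquad \hat Q=\frac1n\sum_{i=1}^n\big(\tilde z_n^2\,\hat p(1-\hat p)\,w\big)(T_i).$$
The estimators $\hat A$ and $\hat Q$ use nonrandom pilot bandwidths $b_A$ and $b_Q$.

**Theorem 6** *Assume (K), (P), (H), (R), (W), $A>0$ and $Q>0$, and let $K$ have a bounded second derivative on the real line. If $b_A$ and $b_Q$ are of exact orders $n^{-1/5}$ and $n^{-1/3}$, then*
$$\frac{\hat b-b_{OPT}}{b_{OPT}}=O_P(n^{-2/5}),\qquad \hat b-b_{OPT}=O_P(n^{-11/15}).$$

The pilot bandwidths of CLJV minimize expressions of the forms $(C_1b^2+C_2n^{-1}b^{-3})^2$ and $(D_1b^2+D_2n^{-1}b^{-1})^2$. They therefore have these orders, and Theorem 6 contains their Theorem 16. CLJV reach it through about 140 pages of moment calculations. Those calculations also identify the constants $C_i$ and $D_i$ (their Theorems 11 and 14), which are not needed for the rate and are not rederived here.

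## 4 Proofs

Besides Chebyshev's inequality and the central limit theorem, three textbook facts are used.

(a) *Bernstein's inequality* (van der Vaart and Wellner (1996), Lemma 2.2.9). If the $Z_i$ are independent and centred, $|Z_i|\le M$ and $\sum EZ_i^2\le v$, then
$$P\Big(\Big|\sum Z_i\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2v+2My/3}\Big).$$

(b) $\sup_s|H_n(s)-H(s)|=O_P(n^{-1/2})$ (Dvoretzky, Kiefer and Wolfowitz (1956)).

(c) *The counting process isometry* (Fleming and Harrington (1991), Chapters 1 and 2). Let $M_i(s)=\delta_i1(T_i\le s)-\Lambda_F(T_i\wedge s)$ and $\bar M=n^{-1}\sum M_i$. Let $\phi$ be a bounded left-continuous process, with $\phi(s)$ determined by the data observed up to time $s$. Then, for $t\le t_0$, $\int_0^t\phi\,d\bar M$ has mean zero and second moment $n^{-1}E\int_0^t\phi^2S_n\,d\Lambda_F$.

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Put $z=1/S$ and $a=\varepsilon/2$. If $\varepsilon>0$, then almost surely no observation below $\varepsilon$ is censored. Hence, once $Lb<a$,
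$$\hat p=p=1\quad\text{on }[0,\varepsilon-Lb)\supset[0,a].\tag{2}$$

### 4.1 Proofs of the results of Section 2

For $a<t\le t_0$ define
$$J=[a,t],\qquad J^-=[a+Lb,\,t-Lb],\qquad J^+=[a-Lb,\,t+Lb].$$
Let $N$ be the set of points within distance $2Lb$ of $a$ or $t$. Then $P(T_1\in N)=O(b)$, and
$$\text{if }|x-y|\le Lb\text{ and }y\notin N,\text{ then }x,y\text{ are both in }J^-\text{ or both outside }J.\tag{3}$$
Let $\eta=b+(\log n/(nb))^{1/2}$, which tends to zero under (B).

**Lemma 7** *Under (K), (H) and (B), with probability tending to one, the following hold for all $j$:*
$$\hat h(T_j)\le C\ \text{ if }T_j\in J^+,\qquad \hat h(T_j)\ge c\ \text{ if }T_j\in J,\qquad |\hat h(T_j)-h(T_j)|\le C\eta\ \text{ if }T_j\in J^-.$$

**Proof.** The function $h_b(x)=EK_b(x-T_1)$ is bounded on $J^+$ and equals $h+O(b)$ on $J^-$. On $J$ it is at least $\frac12\min_Jh$, since one half of the kernel window lies in $J$. So it is enough to bound $|\hat h(T_j)-h_b(T_j)|$ by $C\eta$ for all $T_j\in J^+$.

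Given $T_j=x\in J^+$, apply (a) to $Z_i=K_b(x-T_i)-h_b(x)$, $i\ne j$, with $M=C/b$, $v=Cn/b$ and $y=\lambda(nb^{-1}\log n)^{1/2}$. By (B), $My=o(v)$, so the bound in (a) is at most $2n^{-2}$ for a large constant $\lambda$. The term $i=j$ contributes $O(1/(nb))$ to $\hat h(T_j)-h_b(T_j)$. A union bound over $j$ completes the proof. ∎

**Lemma 8** *Assume (K), (P), (H) and (B). Let $f$ be Lipschitz on $J$, and let $f_n$ be functions determined by $T_1,\dots,T_n$ with $\sup_J|f_n-f|=O_P(n^{-1/2})$. Then*
$$D_n=\frac1n\sum_{T_i\in J}f_n(T_i)\big(\hat p(T_i)-\delta_i\big)=o_P(n^{-1/2}).$$

**Proof.** Work on the event where the bounds of Lemma 7 hold and $\sup_J|f_n-f|\le\eta$. This event is determined by $\mathbf T=(T_1,\dots,T_n)$, and its probability tends to one because $n^{1/2}\eta\to\infty$.

Put $k_{ij}=K_b(T_i-T_j)$. Put $u_i=f_n(T_i)/\hat h(T_i)$ if $T_i\in J$, and $u_i=0$ otherwise. By the definition of $\hat p$,
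$$D_n=\frac1{n^2}\sum_{i,j}k_{ij}u_i(\delta_j-\delta_i).$$

The $u_i$ are bounded, and $u_i=(f/h)(T_i)+O(\eta)$ uniformly for $T_i\in J^-$, where $f/h$ is Lipschitz. By (3), therefore, $|u_i-u_j|\le C(\eta+1_N(T_j))$ whenever $k_{ij}\ne0$. It follows that
$$\rho_j:=\frac1n\sum_ik_{ij}|u_i-u_j|\le C\big(\eta+1_N(T_j)\big).$$
Indeed, $n^{-1}\sum_ik_{ij}=\hat h(T_j)\le C$ if $T_j\in J^+$, and $\rho_j=0$ otherwise. Thus the $\rho_j$ are bounded and their average $\bar\rho$ is $O_P(\eta)$.

Given $\mathbf T$, the $\delta_j$ are independent Bernoulli variables with means $p(T_j)$. The third and the second forms in (1) give, respectively,
$$|E(D_n\mid\mathbf T)|=\frac1{2n^2}\Big|\sum_{i,j}k_{ij}(u_i-u_j)\big(p(T_j)-p(T_i)\big)\Big|\le Cb\bar\rho,$$
$$\operatorname{Var}(D_n\mid\mathbf T)\le\frac1{n^2}\sum_j\rho_j^2\le\frac{C\bar\rho}{n}.$$
By (B), $\eta\to0$ and $n^{1/2}b\eta=(nb^4)^{1/2}+(b\log n)^{1/2}\to0$. Hence $nE(D_n^2\mid\mathbf T)\to0$ in probability, and the conditional Chebyshev inequality gives the result. ∎

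**Proof of Theorem 3.** Let $z_n=1/\max\{S_n,S(t_0)/2\}$. On $[0,t_0]$ we have $|z_n-z|\le C|S_n-S|$. With probability tending to one, $z_n=1/S_n$ on this interval.

*Step 1: removing the presmoothing.* By (2), observations in $[0,a]$ contribute equally to $\Lambda_n^P$ and $\Lambda_n^{NA}$; if $\varepsilon=0$ there are none. For $t\le a$ nothing else remains. For $t>a$, apply Lemma 8 with $f_n=z_n$ and $f=z$, as (b) permits. In both cases,
$$\Lambda_n^P(t)=\Lambda_n^{NA}(t)+o_P(n^{-1/2}).\tag{4}$$

*Step 2: the classical estimator.* With probability tending to one, $\Lambda_n^{NA}(t)-\Lambda_F(t)=\int_0^tz_n\,d\bar M$. By (c),
$$E\Big(\int_0^t(z_n-z)\,d\bar M\Big)^2\le\frac Cn\int_0^tE(S_n-S)^2\,d\Lambda_F=O(n^{-2}).$$
Therefore
$$\Lambda_n^{NA}(t)-\Lambda_F(t)=\frac1n\sum_{i=1}^n\xi_i+O_P(n^{-1}),\qquad \xi_i=\int_0^tz\,dM_i.\tag{5}$$
The $\xi_i$ are iid, and (c) with $n=1$ gives $E\xi_i=0$ and $\operatorname{Var}\xi_i=\gamma(t)$. Together with (4), this proves the asymptotic normality.

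*Step 3: identifying the linear term.* Let
$$U(s)=\frac{1(T_i\le s)-H(s)}{S(s)}=1-1(T_i>s)z(s).$$
Since $U(0)=0$ and $p\,dz=z\,d\Lambda_F$, integration by parts gives
$$g_1(T_i)-g_2(T_i)=\int_0^tp\,dU=p(T_i)z(T_i)1(T_i\le t)-\int_0^{t\wedge T_i}z\,d\Lambda_F .$$
Consequently
$$\xi_i=g_1(T_i)-g_2(T_i)+g_0(T_i,\delta_i),\qquad g_0(x,d)=(d-p(x))z(x)1(x\le t).\tag{6}$$
It remains to show that the sample average of $g_3-g_0$ is $o_P(n^{-1/2})$.

The function $g_3-g_0$ is bounded uniformly in $b$ and tends to zero for every $x>0$ other than $t$. By bounded convergence, its sample average has variance $o(n^{-1})$.

Its mean is $Eg_3(T_1,\delta_1)$, because $Eg_0(T_1,\delta_1)=0$. The range $s\le a$ contributes nothing to $g_3(T_1,\delta_1)$, so we may suppose $t>a$. Put $u=z/h$ on $J$ and $u=0$ elsewhere. Exchanging $x$ and $y$ as in (1),
$$\begin{aligned}Eg_3(T_1,\delta_1)&=\iint K_b(x-y)\,u(x)\,\big(p(y)-p(x)\big)\,dH(x)\,dH(y)\\&=\frac12\iint K_b(x-y)\big(u(x)-u(y)\big)\big(p(y)-p(x)\big)\,dH(x)\,dH(y).\end{aligned}$$
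By (3), this is at most
$$Cb\int_{J^+}\big(b+1_N(y)\big)h_b(y)\,dH(y)=O(b^2)=o(n^{-1/2})$$
in absolute value. Now (4), (5) and (6) give the theorem. ∎

**Proof of Theorem 4.** For $t\le a$, both $EL_n(t)$ and $\alpha(t)$ vanish. For $t>a$,
$$EL_n(t)=\int_a^tz(s)\int K(v)\big(p(s+bv)-p(s)\big)h(s+bv)\,dv\,ds .$$
By Taylor's formula, the inner integral is $\frac12d_Kb^2(p''h+2p'h')(s)+o(b^2)$, uniformly in $s$. This gives the mean.

For the variance, write $g_3(x,d)=(d-p(x))\phi_b(x)+r_b(x)$, where
$$\phi_b(x)=\int_0^tK_b(s-x)z(s)\,ds,\qquad r_b(x)=\int_0^tK_b(s-x)z(s)\big(p(x)-p(s)\big)\,ds .$$
We have $r_b=O(b)$ everywhere. Since $\int vK(v)\,dv=0$, we have $r_b=O(b^2)$ except within distance $Lb$ of $0$ or $t$. Thus $E|r_b(T_1)|=O(b^2)$, and adding $r_b(T_1)$ to the bounded variable $g_1(T_1)-g_2(T_1)$ changes its variance by $O(b^2)$.

Now decompose the variances of $g_1-g_2+g_3$ and of $\xi_1$ in (6) by conditioning on $T_1$, and subtract:
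$$n\operatorname{Var}L_n(t)-\gamma(t)=\int_0^{t+Lb}q(x)\big[S(x)^2\phi_b(x)^2-1(x\le t)\big]\,dx+O(b^2).$$
On $[0,Lb]$ we have $q=0$. On $[Lb,t-Lb]$ the bracket is $O(b^2)$. At $x=t-bv$ with $|v|\le L$, we have $q(x)=q(t)+O(b)$ and $S(x)\phi_b(x)=\mathbb K(v)+O(b)$. The integral is therefore
$$bq(t)\Big(\int_{-L}^L\mathbb K(v)^2\,dv-L\Big)+O(b^2).$$
Integration by parts gives $\int_{-L}^L\mathbb K^2=L-2e_K$, which completes the proof. ∎

**Proof of Theorem 5.** The numbers $x_i=\hat p(T_i)/(nS_n(T_i))$ lie in $[0,1]$. With products and sums over $T_i\le t$,
$$\big|1-F_n^P(t)-e^{-\Lambda_n^P(t)}\big|=\Big|\prod(1-x_i)-\prod e^{-x_i}\Big|\le\sum x_i^2\le\frac1{nS_n(t)^2}=O_P(n^{-1}).$$
By Theorem 3, $\Lambda_n^P(t)-\Lambda_F(t)=O_P(n^{-1/2})$. Expanding the exponential gives
$$F_n^P(t)-F(t)=(1-F(t))\big(\Lambda_n^P(t)-\Lambda_F(t)\big)+O_P(n^{-1}),$$
and the representation in Theorem 3 finishes the proof. ∎

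### 4.2 An auxiliary result for $\hat A$

From now on $J=[a,t_0]$, and $\|\cdot\|$ is the norm of $L^2(J)$.

**Lemma 9** *Under the conditions of Theorem 6, $\hat A-A=O_P(n^{-2/5})$.*

**Proof.** Write $b=b_A$, $\pi=\hat p-p$ and $\chi=\hat h-h$. We first show that
$$\|\chi^{(k)}\|+\|\pi^{(k)}\|=O_P(b^{2-k}),\qquad k=0,1,2.\tag{7}$$
Uniformly for $s\in J$,
$$E\hat h^{(k)}(s)=\int K(v)h^{(k)}(s-bv)\,dv=h^{(k)}(s)+O(b^{2-k}),$$
$$\operatorname{Var}\hat h^{(k)}(s)=O(n^{-1}b^{-2k-1})=O(b^{4-2k}).$$
This proves the bound for $\chi$. The same calculation applies to $\hat\psi-ph$, so the bound also holds for $e=\hat h\pi=(\hat\psi-ph)-p\chi$.

Every absolutely continuous $\phi$ satisfies $\sup_J\phi^2\le\|\phi\|^2/(t_0-a)+2\|\phi\|\|\phi'\|$. Taking $\phi=\chi$ and $\phi=\chi'$ shows that both are uniformly $o_P(1)$ on $J$. Hence $1/\hat h$ and $\hat h'$ are uniformly $O_P(1)$ there. Since $|\pi|\le1$, the bounds for $\pi$ follow in turn from
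$$\hat h\pi=e,\qquad \hat h\pi'=e'-\hat h'\pi,\qquad \hat h\pi''=e''-2\hat h'\pi'-\hat h''\pi .$$

Next put $m=p''h+2p'h'$ and $\hat m=\hat p''\hat h+2\hat p'\hat h'$. On $J$,
$$\hat m-m=h\pi''+2h'\pi'+p''\chi+2p'\chi'+(\pi''\chi+2\pi'\chi').$$
By (2), $m$ and $\hat m$ vanish on $[0,a]$, and $\pi(a)=\pi'(a)=p'(a)=0$. Multiply by $z$ and integrate the linear terms by parts. With $\kappa=zh'-z'h$, this gives $2(\hat\alpha-\alpha)=zh\pi'+R$ on $J$, where
$$R(t)=(\kappa\pi+2zp'\chi)(t)+\int_a^t\Big\{-\kappa'\pi+\big(zp''-2(zp')'\big)\chi+z(\pi''\chi+2\pi'\chi')+(\tilde z_n-z)\hat m\Big\}\,ds .$$
By (7) and the Cauchy-Schwarz inequality, $\int_J|\pi''\chi+2\pi'\chi'|=O_P(b^2)$ and $\int_J|\hat m|=O_P(1)$. By (b), $\sup_J|\tilde z_n-z|=O_P(n^{-1/2})=o_P(b^2)$. Thus $\|R\|=O_P(b^2)$ and $\|\hat\alpha-\alpha\|=O_P(b)$.

Finally, $w$ vanishes at both ends of $J$, so one more integration by parts gives
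$$\hat A-A=\int_J(\hat\alpha-\alpha)^2w+\int_J\alpha wR-\int_J(\alpha wzh)'\pi=O_P(b^2).\qquad∎$$

### 4.3 An auxiliary result for $\hat Q$ and the proof of Theorem 6

**Lemma 10** *Under the conditions of Theorem 6, $\hat Q-Q=O_P(n^{-1/2})$.*

**Proof.** The bandwidth $b=b_Q$ satisfies (B). By (b), replacing $\tilde z_n$ by $z$ changes $\hat Q$ by $O_P(n^{-1/2})$. With $f=z^2w(1-2p)$, and all functions evaluated at $T_i\in J$,
$$z^2w\,\hat p(1-\hat p)=\big[z^2w\,p(1-p)+(\delta_i-p)f\big]+(\hat p-\delta_i)f-z^2w\,(\hat p-p)^2 .$$
The terms in square brackets, taken as zero for $T_i\notin J$, are bounded iid variables with mean $Q$. Their average is $Q+O_P(n^{-1/2})$. The average of the next term is $o_P(n^{-1/2})$, by Lemma 8 with $f_n=f$.

For the last term, work on the event of Lemma 7. There $\hat p(T_i)$ is a convex combination of the $\delta_j$ with $|T_j-T_i|\le Lb$, with weights at most $C/(nb)$. Hence
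$$E\big[(\hat p(T_i)-p(T_i))^2\mid\mathbf T\big]\le C\Big(b^2+\frac1{nb}\Big),$$
and the average of the last term is $O_P(n^{-2/3})$. ∎

**Proof of Theorem 6.** By Lemmas 9 and 10,
$$\frac{\hat b}{b_{OPT}}=\Big(\frac{\hat Q}{Q}\cdot\frac{A}{\hat A}\Big)^{1/3}=1+O_P(n^{-2/5}).$$
The second assertion follows because $b_{OPT}$ is a constant multiple of $n^{-1/3}$. ∎
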